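# An Inexact Halpern Iteration with Optimal Rate on Wasserstein Spaces over Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a normed space, the Halpern iteration reduces the residual of a nonexpansive map at the rate $O(1/k)$. We ask whether this rate survives when the unknown is a probability distribution and the map is nonexpansive only for the $p$-Wasserstein distance, $1\le p<\infty$. For $p>1$, both direct transcriptions of the iteration fail: mixtures cannot beat $k^{-1/p}$, and geodesic steps can stall. We give an inexact Halpern iteration whose anchor travels between the initial distribution and the iterate. Over every complete separable geodesic ground space, its residual after $k$ evaluations is $O(p\log(2p)\,D/k)$. Here $D$ is a known bound on the distance to a fixed point, or the radius of an ambiguity set containing the range of the map. The rate is optimal for each fixed $p$. For parallel evaluation we also determine the dependence on $p$. In the worst case over ground spaces, the optimal residual after $k$ rounds has order $D\min\{1,\log^*p/k\}$, where $\log^*$ is the iterated logarithm. The lower bound covers randomized algorithms that work with finitely supported distributions.

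## 1 Introduction

A distributional fixed-point problem asks for a probability distribution that a given update leaves unchanged:
$$
\text{Find }\mu\in\mathcal P_p(\Xi)\text{ such that }\mu=T\mu. \tag{1}
$$
Here $\Xi$ is a metric space, $\mathcal P_p(\Xi)$ carries the $p$-Wasserstein distance $W$, and $T$ is nonexpansive for $W$. Examples include transition operators of random nonexpansive iterations [11] and solution maps of dissipative mean-field evolutions [6]. We measure accuracy by the residual $\operatorname{res}(\mu):=W(\mu,T\mu)$.

For points of a Hilbert space, the standard method is the Halpern iteration [10],
$$
z^{k+1}=\beta_kz^0+(1-\beta_k)Tz^k. \tag{HI}
$$
With $\beta_k=1/(k+2)$, its residual is at most $2D/(k+1)$, where $D$ is the initial distance to a fixed point [14]. No deterministic method does better in high dimension [18]. The $O(1/k)$ rate extends to normed spaces [20] and hyperbolic metric spaces [7]. These proofs rely on the fact that moving two points toward the anchor contracts their distance.

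Liang, Xu, Toh and Zhu [13] showed that the rate tolerates evaluation errors $\gamma_k$ with $\sum_k(k+1)^2\gamma_k^2<\infty$. They applied the iteration to Wasserstein distributionally robust optimization (WDRO) by replacing the distribution with $N$ labelled points in a Euclidean space. That reduction needs a convex support and a loss that is concave in the data.

Less is known for iterations on the distributions themselves. Weak convergence has been proved under asymptotic regularity or a form of firm nonexpansiveness [4, 16]. The closest work is that of Boţ, Domínguez Corella and Lê [5]. They prove $O(1/t)$ decay for regularized monotone flows on the 2-Wasserstein space over a Euclidean space, and they study a Halpern-type scheme for maps $\mu\mapsto(B_\mu)_\#\mu$. Their hypothesis on the field $B$ implies that this map is nonexpansive for $W$. To our knowledge, the $O(D/k)$ rate has not been obtained for $p>1$ from the metric property alone.

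The difficulty is that the average in (HI) has two meanings for distributions. Mixing with the anchor is a contraction, but weight $\beta$ can displace a distribution by $\beta^{1/p}D$. Moving along a geodesic displaces it by only $O(\beta D)$, but need not contract. Our first goal is to combine the two operations so as to recover the full rate. Our second goal is to find out whether Wasserstein spaces are any harder than normed spaces. They are, but in terms of parallel rounds only by the factor $\log^*p$.

| Work | Space | Tolerance | Residual |
|---|---|---|---|
| [14, 18] | Hilbert | exact | $2D/(k+1)$, optimal |
| [7, 20] | hyperbolic, normed | exact | $O(1/k)$ |
| [13] | Euclidean | $k^{-a}$, $a>3/2$ | $O(1/k)$ |
| Theorem 3.2 | $\mathcal P_p(\Xi)$, $\Xi$ geodesic | order $k^{-2}$ | $O(p\log(2p)D/k)$ |
| Theorems 4.1, 4.2 | the same, $k$ parallel rounds | exact | $\Theta(D\min\{1,\log^*p/k\})$ |

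*Table 1. Residual bounds for nonexpansive maps.*

Our contributions are as follows. We give a Halpern iteration with a moving anchor that attains the optimal rate for every fixed $p$. It needs no linear structure, curvature bound or compactness of the geodesic space $\Xi$. We then connect (1) to symmetry breaking in distributed computing. The algorithm of Cole and Vishkin [8] yields our parallel upper bound, and the argument behind Linial's lower bound [15] shows that it is tight. Finally, we apply the results to maps with values in a Wasserstein ambiguity set.

Section 2 fixes notation. Section 3 presents the iteration, Section 4 treats parallel evaluation and the lower bound, and Section 5 gives the application. Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Definitions

Throughout, $1\le p<\infty$. We write $\delta_\xi$ for a Dirac mass, $f_\#\mu$ for a push-forward, and $u_+=\max\{u,0\}$. Let $t_0=1$ and $t_{j+1}=2^{t_j}$, and put $\log^*y:=\min\{j\ge1:t_j\ge y\}$.

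**Wasserstein spaces.** Let $(\Xi,d)$ be complete and separable. The set $\mathcal P_p(\Xi)$ consists of the distributions with finite $p$-th moment, and
$$
W(\mu,\nu)^p:=\min\{\mathbb E\,d(\xi,\xi')^p:\ \xi\sim\mu,\ \xi'\sim\nu\}.
$$

**Mixtures.** Mixing optimal couplings gives, for probability weights $q_i$,
$$
W\Big(\sum_iq_i\mu_i,\sum_iq_i\nu_i\Big)^p\le\sum_iq_iW(\mu_i,\nu_i)^p. \tag{2}
$$
The same holds for continuous mixtures [22, Theorem 4.8].

**Geodesic steps.** A metric space is geodesic if any two points are joined by a path whose length equals their distance. If $\Xi$ is geodesic, so is $\mathcal P_p(\Xi)$: move the mass of an optimal coupling along geodesics of $\Xi$ (see [3, 22]). Let $\operatorname{Step}(\mu,\nu,v)$ be the point at distance $\min\{v,W(\mu,\nu)\}$ from $\mu$ on a geodesic to $\nu$. This point $\mu'$ satisfies
$$
W(\mu,\mu')\le v,\qquad W(\mu',\nu)=(W(\mu,\nu)-v)_+. \tag{3}
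$$
We choose $\mu'$ finitely supported when $\mu$ and $\nu$ are.

**Assumption 1.** The space $\Xi$ is complete, separable and geodesic, and $T:\mathcal P_p(\Xi)\to\mathcal P_p(\Xi)$ is nonexpansive. We are given $\hat\mu$ and $D>0$ such that some $\mu^*$ satisfies
$$
W(\hat\mu,\mu^*)\le D,\qquad W(T\mu,\mu^*)\le\max\{D,W(\mu,\mu^*)\}\quad\text{for all }\mu. \tag{4}
$$

Condition (4) holds if $T$ has a fixed point within distance $D$ of $\hat\mu$. It also holds, with $\mu^*=\hat\mu$, if all values of $T$ lie within distance $D$ of $\hat\mu$. It implies $\operatorname{res}(\hat\mu)\le2D$.

**Algorithms.** An algorithm knows $\Xi$, $p$, $\hat\mu$ and $D$, and pays only for evaluations of $T$. In one *round* it submits finitely many distributions and receives their images. It is *finitely supported* if its queries and output are finitely supported whenever $\hat\mu$ and all earlier answers are. Our algorithms have this property.

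## 3 An inexact Halpern iteration with a moving anchor

We first record that neither kind of average suffices on its own when $p>1$, and that the ground space cannot be arbitrary. The proof is in Appendix B.1.

**Proposition 3.1.** *Let $k\ge1$. Each statement below holds for some $\hat\mu$, some $D>0$ and some nonexpansive $T$ with a fixed point within distance $D$ of $\hat\mu$.*

*(a) On $\Xi=\mathbb R^{k+2}$, every distribution built from $\hat\mu$ by mixtures and $k$ evaluations has residual at least $D(k+1)^{-1/p}$.*

*(b) On $\Xi=\mathbb R^2$, for an admissible choice of geodesics, every distribution built from $\hat\mu$ by evaluations and $k$ geodesic steps has residual at least $D/2$.*

*(c) On $\Xi=\mathbb N$ with the discrete metric, the output of any given deterministic finitely supported $k$-round algorithm has residual at least $D(k+1)^{-1/p}$. Here $T$ depends on the algorithm.*

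Our method runs in cycles. A cycle receives a distribution $\mu^0$ and a bound $\eta\le2D$ on its residual. Its parameters are
$$
n=\Big\lceil\frac{16pD}{\eta}\Big\rceil,\qquad m=2n+\lceil8n\ln(22p)\rceil,\qquad \beta=\frac p{8n},\qquad \gamma=\frac\eta{32m},\qquad b_j=\frac\eta4\Big(1+\frac{j-1}n\Big).
$$
For $t=0,\dots,m+n$, it performs
$$
\left\{
\begin{aligned}
&\text{Find }\nu^t\text{ such that }W(\nu^t,T\mu^t)\le\gamma,\\
&a^t=\begin{cases}
\nu^0,&t=0,\\
\operatorname{Step}(a^{t-1},\hat\mu,\eta),&1\le t\le m,\\
\operatorname{Step}\big(a^{t-1},\nu^t,(1+\tfrac1p)b_{t-m}\big),&t>m,
\end{cases}\\
&\mu^{t+1}=\beta a^t+(1-\beta)\nu^t,
\end{aligned}
\right. \tag{mHI}
$$
and it returns $\mu^{m+n+1}$. The last line of (mHI) is a mixture. The first cycle starts from $\hat\mu$ with $\eta=2D$. Each later cycle starts from the previous output with $\eta$ halved.

The anchor first returns to $\hat\mu$ and waits there. While it waits, the iteration contracts and the iterates slow down, although their residual can still be of order $\beta^{1/p}D$. The anchor then pursues the iterate at a slightly higher speed. Since the anchor has weight only $\beta$, the bound on the speed of the iterate grows by just $O(\beta D)$ before it is caught. At that moment the update is $\mu^{t+1}\approx T\mu^t$, so the speed bounds the residual. Moving anchors have been used in Euclidean extragradient methods [1], with a different rule and purpose.

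The following theorem is proved in Appendix B.2.

**Theorem 3.2.** *Suppose that Assumption 1 holds, and let $C_p:=330\,p\ln(22p)$. Let $\bar\mu_k$ be the output of the last cycle completed within $k\ge1$ evaluations, or $\hat\mu$ if there is none. Then*
$$
\operatorname{res}(\bar\mu_k)\le\frac{C_pD}{k}.
$$
*Moreover, residual at most $\epsilon$ is reached within $C_pD/\epsilon$ evaluations, none of which needs accuracy better than $\epsilon^2/(16C_pD)$.*

**Remark 3.3.** The order $D/k$ is optimal for deterministic methods already on Euclidean ground spaces. By [18, Theorem 4.6], in sufficiently high dimension, every such method with $k$ evaluations leaves residual at least $2D/(k+1)$ for some nonexpansive $f$ with a fixed point at distance $D$. The mean is a nonexpansive function of the distribution. Hence the same bound holds for $T\mu=\delta_{f(\operatorname{mean}\mu)}$.

## 4 Parallel evaluation and a matching lower bound

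The constant in Theorem 3.2 grows with $p$. Parallel evaluation removes almost all of this growth; see Appendix B.3.

**Theorem 4.1.** *There is an absolute constant $C$ such that, under Assumption 1 and for every $k\ge1$, a deterministic finitely supported algorithm with $k$ rounds of exact evaluations returns $\mu$ with*
$$
\operatorname{res}(\mu)\le CD\min\Big\{1,\frac{\log^*p}{k}\Big\}.
$$

The algorithm first builds a stationary random sequence of distributions that nearly follows $T$. Each term depends on a bounded window of independent symbols. Alternating mixtures with evaluations then turns this sequence into a single approximate fixed point, using one round per symbol in the window. The number of evaluations per round is finite but very large.

The remaining growth cannot be removed. The proof is in Appendix B.4.

**Theorem 4.2.** *For all $p$, $D>0$ and $k\ge1$, there are a complete separable geodesic space $\Xi$ and a Dirac mass $\hat\mu$ with the following property. For every randomized finitely supported $k$-round algorithm, there is a nonexpansive $T$ with a fixed point within distance $D$ of $\hat\mu$ such that the output $\mu$ satisfies*
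$$
\operatorname{res}(\mu)\ge\frac D{448}\min\Big\{1,\frac{\log^*p}{k}\Big\}
$$
*with probability at least $1/2$.*

The proof reverses the construction behind Theorem 4.1. For a suitable map, every approximate fixed point that an algorithm can reach produces such a stationary sequence, and this sequence gives a nearly proper colouring of the integers.

**Remark 4.3.** The dependence on $p$ comes from nonlinearity. If $T$ preserves mixtures, as Markov operators do, then $2n$ evaluations give residual $2D/n$ for every $p$; see Lemma A.2.

## 5 Data-driven Wasserstein distributionally robust optimization

Let $\hat\mu_N=\frac1N\sum_i\delta_{\hat\xi_i}$ with $\hat\xi_i\in\Xi$, and let $\mathbb B_\theta(\hat\mu_N)=\{\mu:W(\mu,\hat\mu_N)\le\theta\}$. The WDRO problem is
$$
\min_{x\in\mathcal X}\ \sup_{\mu\in\mathbb B_\theta(\hat\mu_N)}\mathbb E_{\xi\sim\mu}[\ell(x,\xi)].
$$
Both corollaries below are proved in Appendix B.5.

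### 5.1 Updates with values in the ambiguity set

An update of the adversary returns a distribution in the ambiguity set. If the update is nonexpansive, the radius controls the cost of approximately stabilizing it.

**Corollary 5.1.** *Let $\Xi$ be complete, separable and geodesic, and let $T:\mathcal P_p(\Xi)\to\mathbb B_\theta(\hat\mu_N)$ be nonexpansive. Then at most $C_p\theta/\epsilon+1$ exact evaluations give $\mu\in\mathbb B_\theta(\hat\mu_N)$ with $\operatorname{res}(\mu)\le\epsilon$. If all values of $T$ are empirical distributions of $N$ points, then each geodesic step needs one assignment problem and each iterate has at most $2N$ atoms.*

The number of evaluations does not depend on $N$, on the dimension, or on the spread of the data. No fixed point is assumed to exist.

### 5.2 Convex-concave losses with persistent noise

Let $\mathcal X\subseteq\mathbb X$ and $\Xi\subseteq\mathbb Y$ be nonempty closed convex subsets of Euclidean spaces. Let $p=2$, and let $\ell$ be convex-concave with Lipschitz gradient. A state $z=(x,\mu_1,\dots,\mu_N)$ records a decision and the law of each perturbed sample. The squared distance between states is $\|x-x'\|^2+\frac1N\sum_iW(\mu_i,\mu_i')^2$.

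Draw $\xi_i\sim\mu_i$ and independent noise $\zeta_i$ with a fixed square-integrable law. For $\alpha>0$, let $(x^+,\xi^+)$ be the saddle point of
$$
\frac{\|x'-x\|^2}{2\alpha}+\frac1N\sum_{i=1}^N\mathbb E\Big[\ell(x',\xi_i')-\frac{\|\xi_i'-\xi_i-\zeta_i\|^2}{2\alpha}\Big] \tag{5}
$$
over $x'\in\mathcal X$ and $\Xi$-valued random vectors with $\frac1N\sum_i\mathbb E\|\xi_i'-\hat\xi_i\|^2\le\theta^2$. Let $Tz$ consist of $x^+$ and the laws of the $\xi_i^+$.

For Dirac masses and zero noise, this is the proximal point step for the min-max reformulation in [13]. Gaussian noise gives a Langevin-type step. We use an implicit step because a smooth saddle operator need not be co-coercive, as $\ell(x,\xi)=x\xi$ shows.

**Corollary 5.2.** *This map $T$ is well defined and nonexpansive. From any state within a known distance $D$ of a fixed point, (mHI) with componentwise averages reaches residual at most $\epsilon$ within $C_2D/\epsilon$ evaluations.*

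The noise need not vanish. The starting state need not consist of Dirac masses, so the bound applies to warm starts.

## 6 Conclusions

Halpern acceleration extends to all nonexpansive maps satisfying (4) on Wasserstein spaces over complete separable geodesic spaces. The rate $D/k$ is optimal for each fixed $p$, and for parallel rounds the optimal dependence on $p$ is $\log^*p$.

For sequential evaluations, the dependence on $p$ is only located between $\log^*p$ and $p\log(2p)$. The ground space in Theorem 4.2 is specially constructed, and we do not know whether the factor $\log^*p$ is needed over Euclidean spaces. We do not claim that our tolerance is optimal, and our counts exclude the cost of optimal transport between known distributions.

## Appendix A. Technical lemmas and proofs

Assumption 1 is in force in Lemmas A.1–A.3. We begin with one cycle of (mHI).

**Lemma A.1.** *Suppose that $\operatorname{res}(\mu^0)\le\eta\le2D$ and $W(\mu^0,\hat\mu)\le18pD$. Then the output $\mu^+$ of the cycle satisfies $\operatorname{res}(\mu^+)\le\eta/2$ and $W(\mu^+,\hat\mu)\le18pD$.*

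*Proof.* The parameters satisfy
$$
n\ge8p,\qquad 16pD\le n\eta\le18pD,\qquad (1-\beta)^{(m-2n)/p}\le\frac1{22p}. \tag{6}
$$
Put $M(u,v)=(\beta u^p+(1-\beta)v^p)^{1/p}$. This function is nondecreasing in both arguments, 1-Lipschitz in $v$, and at most $\max\{u,v\}$. Let $s_t=W(\mu^{t+1},\mu^t)$. Then $s_0\le\eta+\gamma$. For $t\ge1$, nonexpansiveness and (2) give
$$
W(\nu^t,\nu^{t-1})\le s_{t-1}+2\gamma,\qquad s_t\le M\big(W(a^t,a^{t-1}),\,s_{t-1}+2\gamma\big). \tag{7}
$$

*The iterates slow down.* We have $W(a^0,\hat\mu)\le18pD+\eta+\gamma\le21pD\le2n\eta$. By (3), $a^t=\hat\mu$ for $2n\le t\le m$. Thus (7) gives $s_{2n}\le\eta+(4n+1)\gamma$, and
$$
s_t\le(1-\beta)^{1/p}s_{t-1}+2\gamma\qquad(2n<t\le m).
$$
Using (6),
$$
s_m+2\gamma\le\frac\eta{22}+(2m+3)\gamma\le\frac\eta4=b_1. \tag{8}
$$

*The iterates return near $\hat\mu$.* Let $r_t=\max\{D,W(\mu^t,\mu^*)\}$. By (4), $W(\nu^t,\mu^*)\le r_t+\gamma$, so (2) yields
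$$
r_{t+1}\le M\big(\max\{D,W(a^t,\mu^*)\},\,r_t+\gamma\big).
$$
The first argument is at most $22pD$ for $t<2n$ and equals $D$ for $2n\le t\le m$. Since $r_0\le19pD$, we obtain $r_{2n}\le22pD+2n\gamma$ and then
$$
r_m\le\big(D^p+(1-\beta)^{m-2n}(22pD)^p\big)^{1/p}+m\gamma\le2D+m\gamma.
$$
Consequently,
$$
W(a^m,\nu^m)\le D+r_m+\gamma\le4D. \tag{9}
$$

*The anchor catches the iterate.* We claim that $s_{m+j-1}+2\gamma\le b_j$ for $1\le j\le n+1$. The case $j=1$ is (8). Suppose that the claim holds for some $j\le n$. Since $(1+1/p)^p\le3$ and $b_j\le\eta/2$, inequality (7) gives
$$
s_{m+j}\le b_j(1+2\beta)^{1/p}\le b_j+\frac{2\beta b_j}p\le b_j+\frac\eta{8n}.
$$
Adding $2\gamma\le\eta/(8n)$ proves the claim for $j+1$.

The target therefore moves by at most $b_j$ in step $m+j$, while the anchor may move by $(1+1/p)b_j$. By (3),
$$
W(a^{m+j},\nu^{m+j})\le\Big(W(a^{m+j-1},\nu^{m+j-1})-\frac\eta{4p}\Big)_+.
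$$
Since $n\eta/(4p)\ge4D$, (9) implies $a^{m+n}=\nu^{m+n}=\mu^+$. Hence
$$
\operatorname{res}(\mu^+)\le\gamma+W(T\mu^{m+n},T\mu^+)\le\gamma+s_{m+n}\le b_{n+1}=\frac\eta2.
$$
Finally, the anchor reached $\mu^+$ from $\hat\mu$ in $n$ steps of length at most $\eta$. Thus $W(\mu^+,\hat\mu)\le18pD$. ∎

The next three lemmas give the parallel algorithm. Write $\omega_j=T^j\hat\mu$, so that $W(\omega_j,\hat\mu)\le2D$ by (4).

**Lemma A.2.** *For integers $a,b\ge1$, define*
$$
\rho^{a,b}_0=\omega_a,\qquad \rho^{a,b}_{t+1}=\operatorname{Step}\big(T\rho^{a,b}_t,\omega_{t+1},2D/b\big)\quad(0\le t<b).
$$
*Then $\rho^{a,b}_b=\omega_b$ and $W(T\rho^{a,b}_t,\rho^{a,b}_{t+1})\le2D/b$. If $T$ preserves mixtures, then $\frac1n\sum_{t<n}\rho^{n,n}_t$ has residual at most $2D/n$.*

*Proof.* Nonexpansiveness and (3) give $W(\rho^{a,b}_t,\omega_t)\le2D(1-t/b)$ by induction. This and (3) prove the first assertion. Since $\rho_n^{n,n}=\rho_0^{n,n}$, the mixture also equals $\frac1n\sum_{t<n}\rho_{t+1}^{n,n}$. Now apply (2). ∎

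For a nonlinear map, this single mixture must be replaced by a nested one.

**Lemma A.3.** *Let $A$ be a finite set and $g:A^K\to\mathcal P_p(\Xi)$. Given $g$, one can compute in $K$ rounds a distribution $\mu$ with*
$$
\operatorname{res}(\mu)^p\le\mathbb E\,W\big(Tg(U_1,\dots,U_K),\,g(U_2,\dots,U_{K+1})\big)^p,
$$
*where the $U_i$ are independent and uniform on $A$.*

*Proof.* For words $w$ over $A$, put $h(w)=g(w)$ if $|w|=K$, and
$$
h(w)=\frac1{|A|}\sum_{u\in A}Th(uw)\qquad\text{if }|w|<K.
$$
Each word length takes one round. Let $\mu=h(\varnothing)$.

Let $u,v$ be independent uniform letters, let $w$ be an independent uniform word of length $j$, and put $e_j=\mathbb E\,W(h(w),h(wv))^p$. Applying (2) and nonexpansiveness to $\mu=\frac1{|A|}\sum_vTh(v)$ gives $\operatorname{res}(\mu)^p\le e_0$. For $j\le K-2$, pairing equal letters $u$ in the two mixtures gives
$$
e_j\le\mathbb E\,W(Th(uw),Th(uwv))^p\le e_{j+1}.
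$$
Finally, (2) gives $e_{K-1}\le\mathbb E\,W(Tg(uw),g(wv))^p$. ∎

We next choose the times at which the pieces in Lemma A.2 are joined. We use the following result of Cole and Vishkin [8]. In a disjoint union of directed paths that is properly coloured with $Q$ colours, a fixed rule selects a maximal independent set by inspecting only distance $O(\log^*Q)$ around each vertex. Such sets also serve as markers in [12]. Here we need a moment bound on their spacing. A *gap* of a subset of $\mathbb Z$ is the closed interval between two consecutive elements.

**Lemma A.4.** *For every $J\ge1$, there are a finite alphabet and a translation-equivariant rule that turns independent uniform letters $(U_i)_{i\in\mathbb Z}$ into a set $\mathcal M\subseteq\mathbb Z$ with the following properties.*

*(a) Membership of $i$ depends only on letters within distance $O(2^J\log^*p)$ of $i$.*

*(b) The set is unbounded in both directions, and all gaps have length less than $2^{J+1}$.*

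*(c) The length $G$ of the gap containing $[0,1]$ satisfies $\mathbb E\,G^{-p}\le2\cdot2^{-Jp}$.*

*Proof.* Start with $\mathcal M_0=\mathbb Z$. Suppose that $j<J$ and that the gaps of $\mathcal M_j$ are shorter than $2^{j+1}$. Give each integer a fresh uniform label from a set of size
$$
Q_j=\lceil2^{(p+5)(J-j)}\rceil.
$$
Join consecutive points of $\mathcal M_j$ when their labels differ, and select a maximal independent set by the Cole–Vishkin rule. By maximality, the selected points have gaps shorter than $3\cdot2^{j+1}$. Insert the midpoint, rounded down, into every gap of length at least $2^{j+2}$. The resulting set $\mathcal M_{j+1}$ has gaps shorter than $2^{j+2}$, and every new half has length at least $2^{j+1}$.

Put $\mathcal M=\mathcal M_J$, and let $U_i$ list all labels of $i$. Then (b) holds. Stage $j$ inspects distance $O(2^j\log^*Q_j)$, and $\log^*Q_j\le\log^*p+J-j+3$. Summing over $j$ proves (a).

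For (c), put $R_j=1+2^{J+2}-2^{j+2}$ and $I_j=[-R_j,R_j]$. Let $G_j$ be the least length of a gap of $\mathcal M_j$ that meets $I_j$. Say that stage $j$ *fails* if the two endpoints of some gap meeting $I_j$ have equal labels.

A gap of $\mathcal M_{j+1}$ that meets $I_{j+1}$ lies in $I_j$. It is either a new half or a union of gaps of $\mathcal M_j$. In the latter case, it can consist of a single gap only if stage $j$ fails. Therefore $G_{j+1}\ge\min\{2^{j+1},G_j\}$ always, and $G_{j+1}\ge\min\{2^{j+1},2G_j\}$ unless stage $j$ fails.

Let $\tau$ be the first failing stage, with $\tau=J$ if there is none. Then $G_j\ge2^j$ for $j\le\tau$, and $G\ge2^\tau$. On the event $\{\tau\ge j\}$, at most $2R_j/2^j+2\le2^{J-j+3}$ gaps meet $I_j$. The labels of stage $j$ are fresh, so $\mathbb P(\tau=j)\le2^{J-j+3}/Q_j$ for $j<J$. It follows that
$$
\mathbb E\,(2^J/G)^p\le1+\sum_{i\ge1}2^{ip}\,2^{i+3}\,2^{-(p+5)i}\le2.\qquad∎
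$$

The remaining lemmas serve the lower bound. The first is the shift-graph argument of [9, 15]; see [2, 12, 17] for probabilistic versions.

**Lemma A.5.** *Let $V_1,V_2,\dots$ be independent and identically distributed, and let $c$ be a measurable function of $r$ arguments with at most four values. Then*
$$
\mathbb P\big(c(V_1,\dots,V_r)=c(V_2,\dots,V_{r+1})\big)\ge2^{-t_{r+1}-1}.
$$

*Proof.* Call a colouring of the increasing $r$-tuples in $\{1,\dots,N\}$ proper if $(i_1,\dots,i_r)$ and $(i_2,\dots,i_{r+1})$ have different colours whenever $i_1<\dots<i_{r+1}$.

Given a proper colouring with $q$ colours and $r>1$, colour each $(r-1)$-tuple by the set of colours of its right extensions. This is a proper colouring with at most $2^q$ colours. Indeed, the colour of $(i_1,\dots,i_r)$ belongs to the set of $(i_1,\dots,i_{r-1})$ but not to that of $(i_2,\dots,i_r)$. For $r=1$, properness forces $N\le q$. Since $4=t_2$, a proper four-colouring requires $N\le t_{r+1}$.

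Take $N=t_{r+1}+1$ and colour each tuple by $c(V_{i_1},\dots,V_{i_r})$. At least one of the at most $2^N$ constraints is violated, and all have the same probability of violation. ∎

We now use iterated Wasserstein spaces, which also appear in the theory of filtrations [21] and in multistage optimization [19]. Let $X_0=\mathbb R/2\mathbb Z$ with the arc-length metric, and let $X_{j+1}=\mathcal P_p(X_j)$. These spaces are compact and geodesic, with diameter at most 1. The half-turn $R:\xi\mapsto\xi+1$ acts isometrically on each of them by repeated push-forward.

Define isometric embeddings $\iota_j:X_j\to X_{j+1}$ by $\iota_0(\xi)=\delta_\xi$ and $\iota_{j+1}=(\iota_j)_\#$. They commute with $R$. We use them to regard
$$
X_0\subseteq X_1\subseteq X_2\subseteq\cdots,
$$
and we write $d$ for the common metric. A distribution on a later space that is supported on $X_j$ is then an element of $X_{j+1}$. Note that for $j\ge1$, the points $x\in X_j$ and $\delta_x\in X_{j+1}$ are different in general.

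**Lemma A.6.** *Let $r=\max\{1,\log^*p-2\}$. For all $K\ge1$ and $x\in X_K$,*
$$
d(x,\delta_{Rx})\ge\frac1{64(K/r+2)}.
$$

*Proof.* By density and continuity, we may assume that $x$ is finitely supported at every level. Put $\epsilon=d(x,\delta_{Rx})$, and let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]^K$.

Starting from $g_0=x$, we construct finitely valued measurable functions $g_j(u_1,\dots,u_j)\in X_{K-j}$, for $1\le j\le K$, such that:

1. $g_j$ uses only the first $j$ coordinates of its last argument;
2. $g_j(u_1,\dots,u_{j-1},U)$ has law $g_{j-1}(u_1,\dots,u_{j-1})$;
3. $\mathbb E\,d\big(g_j(U_1,\dots,U_j),Rg_{j-1}(U_2,\dots,U_j)\big)^p=\epsilon^p$.

For $j=1$, use the first coordinate to sample from $x$. Property 3 holds because $d(x,\delta_{Rx})^p=\mathbb E_{y\sim x}\,d(y,Rx)^p$.

Suppose that $g_j$ is defined and $j<K$. Fix $u_1,\dots,u_j$ and take an optimal coupling of the distributions $g_j(u_1,\dots,u_j)$ and $Rg_{j-1}(u_2,\dots,u_j)$. By property 2, $Rg_j(u_2,\dots,u_j,U)$ is a sample from the second distribution. By property 1, it does not use coordinate $j+1$ of $U$. Use that coordinate to draw its partner under the coupling, and call the partner $g_{j+1}(u_1,\dots,u_j,U)$. All three properties are preserved.

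Let $\xi_i=g_K(U_{i+1},\dots,U_{i+K})\in X_0$. Properties 2 and 3 with $j=K$ give $\mathbb E\,d(\xi_0,R\xi_1)^p=\epsilon^p$. Let $m$ be the least odd integer with $m\ge K/r$. Since $R^m=R$, stationarity and Minkowski's inequality give
$$
\mathbb E\,d(\xi_0,R\xi_m)^p\le(m\epsilon)^p.
$$
Divide the circle into four arcs of length $1/2$. If $\xi_0$ and $\xi_m$ lie in the same arc, then $d(\xi_0,R\xi_m)\ge1/2$. This event therefore has probability at most $(2m\epsilon)^p$.

Group the $U_i$ into consecutive blocks $V_i$ of length $m$. The arcs of $\xi_0$ and $\xi_m$ are the same function of $(V_1,\dots,V_r)$ and of $(V_2,\dots,V_{r+1})$. Moreover, $t_{r+1}+1\le5p$, because $t_2=4$, and $t_{r+1}<p$ when $r>1$. Lemma A.5 now gives $(2m\epsilon)^p\ge2^{-5p}$. Thus $\epsilon\ge1/(64m)$, and $m\le K/r+2$. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Proposition 3.1

(a) Let $T$ be the push-forward by the cyclic shift of the basis $e_0,\dots,e_{k+1}$, and let $\hat\mu=\delta_{e_0}$. The fixed point $\delta_0$ is at distance $D=1$. Every reachable $\mu$ is supported on $e_0,\dots,e_k$, and $T$ raises its mean index by one. Indices differ by at most $k+1$. Hence any coupling of $\mu$ and $T\mu$ moves mass at least $1/(k+1)$ through distance $\sqrt2$.

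(b) Identify $\mathbb R^2$ with $\mathbb C$, and let $\mu_z$ be uniform on the $N$ points $ze^{2\pi ij/N}$. Let $T$ be the push-forward by rotation through $\pi/N$. Put $\hat\mu=\mu_1$ and $D=|1-e^{\pi i/N}|$. Then $(\hat\mu+T\hat\mu)/2$ is a fixed point within distance $D$, and $\operatorname{res}(\mu_z)=|z|D$.

Given $\mu_z$ and $\mu_{z'}$, choose $z,z'$ at angle at most $\pi/N$. Matching corresponding vertices sends every atom to a nearest atom, so $\mu_{(1-s)z+sz'}$ is a geodesic. Projection onto the bisector shows that the modulus along it is at least $\cos(\pi/2N)\min\{|z|,|z'|\}$. Choose $N$ with $\cos^k(\pi/2N)\ge1/2$.

(c) Take a Dirac mass $\hat\mu$ and $D=1$. For distinct $s_1,\dots,s_{k+1}$, let $f(s_j)=s_{\min\{j+1,k+1\}}$, and let $f=s_1$ elsewhere. The map $T=f_\#$ is nonexpansive and fixes $\delta_{s_{k+1}}$.

Treat the output as round $k+1$, and choose $s_j$ outside the supports submitted in rounds $1,\dots,j$. The answers in round $j$ then depend only on $s_1,\dots,s_j$, so these choices are consistent. Give $s_j$ index $j$ and every other point index 0. The output does not charge $s_{k+1}$, so the mean-index argument in (a) applies, with distance 1. ∎

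### B.2 Proof of Theorem 3.2

Let $\eta_j=2^{1-j}D$. By Lemma A.1 and induction, the output after $j$ cycles has residual at most $\eta_j$. By (6), a cycle with parameter $\eta$ uses
$$
m+n+1\le3n+2+8n\ln(22p)\le\frac{165\,p\ln(22p)D}{\eta}=\frac{C_pD}{2\eta}
$$
evaluations. If exactly $J$ cycles are complete after $k$ evaluations, then
$$
k<\sum_{j=0}^J\frac{C_pD}{2\eta_j}<\frac{C_pD}{\eta_J}.
$$
This proves the rate. To reach residual $\epsilon$, we need only the cycles with $\eta_j>\epsilon$. They use fewer than $C_pD/\epsilon$ evaluations in total, and their tolerances satisfy $\gamma=\eta_j/(32m)\ge\epsilon^2/(16C_pD)$. ∎

### B.3 Proof of Theorem 4.1

Fix $J\ge1$. In $O(2^J)$ rounds, compute all the distributions $\rho_t^{a,b}$ of Lemma A.2 with $a,b<2^{J+1}$.

Let $\mathcal M$ be given by Lemma A.4. For $i\in\mathbb Z$, take consecutive points $i_0<i_1<i_2$ of $\mathcal M$ with $i_1\le i<i_2$, and put
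$$
\sigma_i=\rho_{i-i_1}^{\,i_1-i_0,\ i_2-i_1}.
$$
The piece on $[i_1,i_2]$ ends at $\omega_{i_2-i_1}$, which is where the next piece begins. Hence $W(T\sigma_0,\sigma_1)\le2D/G$.

By parts (a) and (b) of Lemma A.4, $\sigma_i$ is a fixed, known function $g$ of a window of $K=O(2^J\log^*p)$ letters centred at $i$. In $K$ further rounds, Lemma A.3 produces $\mu$ with
$$
\operatorname{res}(\mu)\le2D\,(\mathbb E\,G^{-p})^{1/p}\le4D\,2^{-J}.
$$
The algorithm enumerates all words, so it is deterministic. It takes at most $C'2^J\log^*p$ rounds for an absolute constant $C'$. Choose the largest $J\ge1$ for which this is at most $k$. If there is none, return $\hat\mu$. ∎

### B.4 Proof of Theorem 4.2

By scaling, take $D=1$. Put $H=k+3$ and use the spaces $X_j$ defined before Lemma A.6.

*Retractions.* Define $\pi_1:X_2\to X_1$ by $\pi_1(\Lambda)=\int\nu\,\Lambda(\mathrm d\nu)$, and put $\pi_{j+1}=(\pi_j)_\#$. These maps are nonexpansive by (2), and $\pi_j\iota_j$ is the identity. Thus, for $1\le j\le H$, the map $\pi^{(j)}:=\pi_j\cdots\pi_{H-1}$ is a nonexpansive retraction of $X_H$ onto $X_j$. Here $\pi^{(H)}$ is the identity.

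*The ground space.* For words $s,s'\in\mathbb N^{H-1}$, let $j(s,s')$ be the first position at which they differ, with $j(s,s)=H$. On $\mathbb N^{H-1}\times X_H$, put
$$
d_\Xi\big((s,x),(s',x')\big)=\min_{z\in X_{j(s,s')}}\{d(x,z)+d(z,x')\}.
$$
This is at least $d(x,x')$. For the triangle inequality, assume by symmetry that $j(s,s')\le j(s',s'')$. Then $j(s,s'')\ge j(s,s')$, so a minimizer $z$ for the first pair is admissible for the outer pair. Now use $d(z,x'')\le d(z,x')+d(x',x'')$.

Let $\Xi$ be the space obtained by identifying points at distance zero. It is a countable union of copies of $X_H$, so it is separable. It is geodesic, because we can join two geodesics at a minimizer $z$.

To check completeness, take a Cauchy sequence $(s^l,x^l)$, so that $x^l\to x$. Along a subsequence, either the words are constant, or they agree before some position $j$ and are pairwise different at $j$. In the second case $x\in X_j$. In both cases the subsequence converges to $(s,x)$, where $s$ is any of its words.

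Let $\hat\mu$ be the Dirac mass at a point of the common circle $X_0$. Every point of $\Xi$ is within distance 1 of that point.

*The maps.* For a word $s$, define $\Pi_s:\Xi\to X_H$ by $\Pi_s(s',x)=\pi^{(j(s,s'))}x$. To see that it is well defined and nonexpansive, take $(s',x')$ and $(s'',x'')$ with $i=j(s,s')\le j=j(s,s'')$. The case $i=j$ follows from $d_\Xi\ge d$. If $i<j$, then $j(s',s'')=i$, and every $z\in X_i$ satisfies
$$
d(\pi^{(i)}x',\pi^{(j)}x'')\le d(\pi^{(i)}x',z)+d(z,\pi^{(j)}x'')\le d(x',z)+d(z,x'').
$$
For $\mu\in\mathcal P_p(\Xi)$, we have $(\Pi_s)_\#\mu\in X_{H+1}$. Define
$$
T_s\mu=\delta_{(s,\ \pi_HR(\Pi_s)_\#\mu)}.
$$
This is a composition of nonexpansive maps. Let $u_1$ be the uniform distribution on $X_0$, and put $u_{j+1}=\delta_{u_j}$. By induction, $Ru_j=u_j$ and $\pi_ju_{j+1}=u_j$. Hence $\delta_{(s,u_H)}$ is a fixed point of $T_s$.

*One round reveals one level.* Fix a representative of each point of $\Xi$. Suppose that $j\le k+1$ and that no atom of a finitely supported $\mu$ has $j$-th letter $s_j$. Then $\Pi_s$ sends all atoms into $X_j$. Consequently,
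$$
T_s\mu=\delta_{(s,x)}\quad\text{with }x\in X_{j+1}, \tag{10}
$$
and this answer depends only on $s_1,\dots,s_j$.

Treat the output as a query in round $k+1$, and choose the letters successively. Once the earlier rounds have been simulated, the $j$-th letters of the atoms submitted in round $j$ form a finite random set $F_j$. Since $\mathbb P(l\in F_j)\to0$ as $l\to\infty$, we can fix $s_j$ with
$$
\mathbb P(s_j\in F_j)\le\frac1{2(k+1)}.
$$
Simulate the answers of round $j$ using the word $(s_1,\dots,s_j,1,\dots,1)$. At the end, set $s_{k+2}=1$.

With probability at least $1/2$, we have $s_j\notin F_j$ for all $j\le k+1$. On this event the simulation is the true run on $T_s$. By (10), the output satisfies $T_s\mu=\delta_{(s,x)}$ with $x\in X_{k+2}$. Since $\delta_{Rx}\in X_{k+3}=X_H$, we also have $T_s^2\mu=\delta_{(s,\delta_{Rx})}$. Nonexpansiveness and Lemma A.6 give
$$
\operatorname{res}(\mu)\ge W(T_s\mu,T_s^2\mu)=d(x,\delta_{Rx})\ge\frac1{64(k/r+4)}.
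$$
Finally, $r\ge\frac13\log^*p$, so $k/r+4\le7\max\{1,k/\log^*p\}$. ∎

### B.5 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, apply Theorem 3.2 with $\hat\mu=\mu^*=\hat\mu_N$ and $D=\theta$. One more application of $T$ puts the output in the ambiguity set without increasing its residual. Between two empirical distributions of $N$ points, some optimal coupling is a matching, and the corresponding geodesic consists of such distributions. If all values of $T$ have this form, then so do all anchors. Each iterate is a mixture of an anchor and a value of $T$.

For Corollary 5.2, realize all random vectors on one probability space. Problem (5) is strongly convex-concave. Its unique saddle point is the resolvent of the constrained saddle operator, evaluated at $(x,\xi+\zeta)$. This resolvent is nonexpansive for the squared norm $\|x\|^2+\frac1N\sum_i\mathbb E\|\xi_i\|^2$.

Replacing $\xi_i^+$ by its conditional expectation given $\xi_i+\zeta_i$ preserves feasibility and does not decrease (5). By uniqueness, $\xi_i^+$ is a function of $\xi_i+\zeta_i$. The saddle point can therefore be found by optimizing over such functions, a problem that depends only on $z$. Thus $T$ is well defined. Coupling the samples of two states optimally and using the same noise shows that $T$ is nonexpansive.

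The state space is a product of geodesic spaces, and its componentwise averages satisfy (2) with $p=2$. The proof of Theorem 3.2 uses only nonexpansiveness, (2), (3), (4), and the fact that an average of equal points is that point. It therefore applies unchanged. ∎
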